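# Matching with Separation under Rectangular and Single-Peaked Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bipartite matching with separation, spectators are assigned to acceptable seats, and any two occupied seats must be more than $s$ apart. The problem is hard to approximate in general, but is solvable exactly when the seats form a path and each spectator accepts an interval. We ask what happens when the seats form a grid and each spectator accepts an axis-parallel rectangle. For every fixed $s$, we give a deterministic efficient polynomial-time approximation scheme. It works in every fixed dimension and for all single-peaked edge weights. In the planar $\ell_1$ and $\ell_\infty$ metrics, we show that the rectangle problem is NP-hard for every fixed $s\ge1$. It becomes NP-hard to approximate within some constant factor if $s$ is part of the input, or if rectangles are replaced by connected convex sets.

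## 1 Introduction

In *bipartite matching with separation*, introduced by Manurangsi, Segal-Halevi, and Suksompong (2023), one side of a bipartite graph lies on a path or a grid, and the matched vertices on that side must be pairwise more than $s$ apart. A theater that seats its audience under a distancing rule is the standard example. Manurangsi et al. proved that the problem has no approximation scheme unless P = NP, even on a path. They gave constant-factor algorithms, with a ratio slightly below 3 for the $\ell_1$ grid. They also found one tractable case: on a path, the problem can be solved exactly if each spectator accepts an interval of seats.

In a theater, the analogue of an interval is a rectangle, such as "rows 3 to 10, seats 5 to 20". More generally, a spectator may have a favorite seat and value other seats less as she moves away from it. Does such structure still help on a grid?

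We show that it does not give an exact algorithm, but that it brings the approximation ratio down to $1+\varepsilon$ for every fixed $s$. Unlike on a path, it matters whether $s$ is fixed. In the table below, the dimension $d$ is fixed, the planar lower bounds are for $\ell_1$ and $\ell_\infty$, and "no PTAS" assumes P ≠ NP.

| Preferences | Fixed $s\ge 1$ | $s$ in the input |
|---|---|---|
| Rectangles or single-peaked, $d\ge2$ | NP-hard; EPTAS | no PTAS; EPTAS if separation $(1-\varepsilon)s$ is allowed |
| Single-peaked, $d=1$ | strongly NP-hard; EPTAS | PTAS |
| Euclidean | EPTAS | PTAS |
| Connected convex sets, $d=2$ | no PTAS | no PTAS |

To our knowledge, only the general constant-factor algorithms were previously available for rectangles. These rest on independent sets in graphs without large claws; see Hajiaghayi and Mittal (2026) for recent progress on that problem. The shifting technique of Hochbaum and Maass (1985) handles rectangles of bounded size, but long thin rectangles tie distant parts of the grid together. The *distant representatives* problem (Fiala et al., 2005) has a different objective: every object must be represented, and the distance is maximized. For rectangles, Biedl et al. (2021) showed that it has constant-factor approximations but no PTAS unless P = NP.

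The closest work in technique is on throughput maximization, a one-dimensional problem with jobs of unequal lengths (Chuzhoy et al., 2006; Armbruster et al., 2026; Cherniavskii et al., 2026). We use the block configuration LP of Chuzhoy et al. From Armbruster et al. we take the choice of two well-separated scales, and the idea of sampling slots and then rematching them. Their ratio of $4/3+\varepsilon$ arises because a job is tied to two boundary blocks, and a rectangle can have arbitrarily many. We tie each spectator to just one block. Spectators seated far from it are pushed toward it along lattice lines, and a small reserve of seats absorbs the displacement. This step is similar in spirit to linear grouping (Fernandez de la Vega and Lueker, 1981).

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. Let $A$ be the set of *spectators* and $B=[\beta_1]\times\dots\times[\beta_d]$ the set of *seats*. Spectator $a$ has a rational weight $w_a(b)\ge0$ for seat $b$, where weight zero stands for a missing edge. In the unweighted problem, $w_a$ is the indicator of the seats that $a$ *accepts*. All seats and weights are listed explicitly, and $n$ is the input size.

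Distances are measured in $\ell_1$, $\ell_2$, or $\ell_\infty$, and our algorithms work for all three. For an integer $s\ge0$, a set of seats is *separated* if its pairwise distances exceed $s$. We write OPT for the maximum weight of a matching whose seats are separated.

A *polynomial-time approximation scheme* (PTAS) finds a solution of weight at least $(1-\varepsilon)\mathrm{OPT}$ in polynomial time, for each fixed $\varepsilon\in(0,1)$. It is *efficient* (an EPTAS) if the exponent of $n$ is an absolute constant.

**Single-peaked weights.** A point is *between* $b$ and $b'$ if it lies in the axis-parallel box that they span. Following Barberà et al. (1993), we call $w_a$ *single-peaked* with peak $\pi_a\in B$ if
$$w_a(b')\ge w_a(b)\quad\text{whenever $b'$ is between $b$ and $\pi_a$.}$$
A peak can be found by trying all seats. The indicator of an axis-parallel rectangle is single-peaked, with any of its seats as the peak. So is the indicator of a union of rectangles with a common seat. Another example is given by *Euclidean* weights, where $w_a(b)$ is a nonincreasing function of $\|b-\pi_a\|_2$; the function may depend on $a$.

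**Bounded-occurrence satisfiability.** Our reductions start from the following result.

**Theorem 1** (Feige, 1998). *For some $\eta>0$, given a 3-CNF formula in which each variable occurs exactly five times, it is NP-hard to distinguish whether the formula is satisfiable or every assignment violates at least an $\eta$ fraction of the clauses.*

Call a CNF formula *sparse* if each clause has two or three literals and each variable occurs twice positively and once negatively. A sparse formula with $N$ variables and $M$ clauses has $N\le M\le 3N/2$.

**Lemma 2.** *For some $\zeta>0$, given a sparse formula, it is NP-hard to distinguish between:*

- *(YES) The formula is satisfiable.*
- *(NO) Every assignment violates at least $\zeta M$ clauses.*

*Proof.* We apply a standard transformation to Theorem 1. Replace the five occurrences of each variable by five copies, and join the copies by a cycle of implications. Negate copies where necessary to make the formula sparse. This preserves satisfiability and multiplies the number of clauses by four. If the copies of a variable disagree, one of their implications is violated, and making them agree affects at most five original clauses. Hence $\zeta=\eta/20$ suffices. ∎

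**Fractional matchings.** We use two standard consequences of network flow theory. First, a bipartite graph has a matching at least as heavy as any fractional matching. Second, unit demands can be assigned fractionally to capacitated targets if every set $X$ of demands is adjacent to total capacity at least $|X|$ (Hall's condition).

## 3 Fixed Separation

### 3.1 Hardness

We first show that the exact algorithm for intervals does not extend to rectangles. Biedl et al. (2021) proved a continuous counterpart of this statement. Our reduction also controls the number of unmatched spectators, which we will need twice later.

**Theorem 3.** *Fix $s\ge1$ and the $\ell_1$ or $\ell_\infty$ metric in two dimensions. It is NP-hard to decide whether all spectators can be matched, even if each accepts a horizontal or vertical segment.*

*Proof.* Take a sparse formula and let $D=8s$. After a translation, the grid consists of the integer points of $[0,(3N+2)D]\times[-D,2D+M]$. For variable $i\in[N]$, let $x_i=3Di$ and declare the following seats *free*:

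- the *triple* $(x_i-s,0)$, $(x_i,0)$, $(x_i+s,0)$;
- the two *corners* $(x_i\pm D,0)$;
- one *port* for each occurrence of the variable. The two positive ports lie in columns $x_i\pm D$, and the negative port lies in column $x_i$. The port of an occurrence in clause $j$ lies in row $D+j$.

Variable $i$ has five *helper* spectators. Two accept the segments from $(x_i\pm s,0)$ to the corner on the same side. Two accept the segments from a corner to the port in its column. The fifth accepts the segment from $(x_i,0)$ to the negative port. The only free seats in each segment are its ends, so each port is linked to the triple by its own chain of helpers. For clause $j$, a *clause* spectator accepts all of row $D+j$.

Next we add *blockers*, spectators who each accept a single seat, so that:

- (B1) The blockers' seats are more than $s$ from each other and from all free seats.
- (B2) Every non-free seat accepted by a helper or clause spectator is within distance $s$ of a blocker's seat.

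Around each corner or port $p$, place four blockers at $p+z$, where $z$ ranges over the rotations of a vector $z_0$ by multiples of $90^\circ$. For $\ell_\infty$, take $z_0=(s+1,0)$, which is within distance $s$ of every $(t,u)$ with $1\le t\le s$ and $|u|\le s$. For $\ell_1$, take $z_0=(\lfloor\frac{s+1}2\rfloor,\lceil\frac{s+1}2\rceil)$. If $t\ge0$, $u\ge1$, and $t+u\le s$, then for some $e\in\{0,1\}$,
$$\|(t,u)-z_0\|_1=\max\{|t+u-s-1|,\ |t-u+e|\}\le s.$$
In both metrics, the four blockers cover the radius-$s$ ball around $p$ except for $p$ itself. They are more than $s$ from $p$ and from each other.

Around each triple, place blockers at $(x_i\pm(2s+1),0)$ and $(x_i,s+1)$. They are more than $s$ from the triple and from each other. They cover the seats $(x_i\pm t,0)$ with $s<t\le2s$ and $(x_i,t)$ with $1\le t\le s$, which are all the accepted non-free seats within distance $s$ of the triple.

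Each of these clusters has $\ell_\infty$-radius at most $3s$, and their centers are at least $8s$ apart in $\ell_\infty$. Hence (B1) holds so far. Now add blockers greedily for as long as (B1) permits. Every seat more than $s$ from all free seats is then covered too, so (B2) holds.

**(Completeness)** Take a satisfying assignment and seat all blockers. For a true literal, seat each helper of its chain at the end toward the triple. For a false literal, use the end toward the port. Each triple then has either its middle seat or its two outer seats occupied, so the occupied seats are separated. Each clause spectator takes the vacant port of a true literal.

**(Soundness)** We prove the following:

> (∗) If a matching with separation $s$ leaves $k$ spectators unmatched, then some assignment violates at most $5k$ clauses.

Call a helper or clause spectator *faulty* if she is not matched to a free seat. By (B2), a matched faulty spectator sits within distance $s$ of the seat of an unmatched blocker. In either metric, a ball of radius $s$ is a union of four balls of radius $s/2$, so it contains at most four occupied seats. Thus at most $5k$ spectators are faulty.

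Set variable $i$ to false if and only if $(x_i,0)$ is occupied. Suppose that a clause spectator sits at a port whose chain has no faulty helper. Every helper of that chain is then forced toward the triple. For a negative port, $(x_i,0)$ is occupied. For a positive port, one of $(x_i\pm s,0)$ is occupied, so $(x_i,0)$ is vacant. In both cases the clause is satisfied. Since each chain belongs to one clause, (∗) follows. Taking $k=0$ proves the theorem. ∎

One might expect rectangles to be easy to approximate because they are convex and connected. These two properties do not suffice. Call a set of seats *convex* if it contains all seats in its convex hull, and *connected* if it induces a connected subgraph of the grid.

**Theorem 4.** *Fix $s\ge1$ and the $\ell_1$ or $\ell_\infty$ metric in two dimensions, and suppose that each spectator accepts a connected convex set. For some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=|A|$ from $\mathrm{OPT}\le(1-\varepsilon)|A|$.*

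*Proof.* We modify the previous construction. Use rows $-D$ to $4D$, and put all ports in row $D$. In row $3D$, create a free *terminal* for each occurrence of a literal. The terminals lie in columns $2D,3D,\dots,(3N+1)D$, with those of each clause consecutive. A clause spectator now accepts the segment spanned by her terminals.

For each occurrence, add a helper who accepts the seats in the convex hull of its port, its terminal, and all of row $2D$. This set is connected, because each column meets it in an interval containing row $2D$. Its only free seats are the port and the terminal, so the new helper extends the chain by one link. Place blockers as before, treating terminals like ports.

The proofs of completeness and of (∗) apply to the longer chains. The grid has size $O(Ns)\times O(s)$, so there are $O(N)$ blockers and $|A|=O(M)$. In the NO case of Lemma 2, at least $\zeta M/5$ spectators are unmatched. ∎

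With single-peaked weights, exact optimization is hard already on a path.

**Theorem 5.** *For every fixed $s\ge1$, computing OPT for single-peaked weights in one dimension is strongly NP-hard.*

*Proof.* Take a sparse formula, and let $p=s+1$ and $U=M+1$. The path consists of one section per variable, with seats locally numbered $0,\dots,4p$. Seats $p$ and $2p$ represent the positive occurrences of the variable, and seat $p+1$ represents the negative one. Let $\Omega=9NU|B|$. The spectators are as follows, and all unspecified weights are zero.

- Each section has a *guard*, with weight $\Omega$ for seat 0 and $\Omega+2U$ for seat 1.
- Each section has a *wall*, with weight $\Omega$ for seat $3p+1$.
- There are $2N$ *rovers*, each with weight $\Omega-Ub$ for the $b$-th seat of the whole path. Each clause is assigned its own rover, who gets a bonus of 1 at the seats representing its literals.

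These weights are single-peaked and polynomially bounded. Every positive weight is within $U|B|$ of $\Omega$. All $4N$ spectators can be seated at positive weight, so the choice of $\Omega$ forces an optimal matching to do so.

If a guard sits at $g\in\{0,1\}$, the rovers in her section sit in $[p+g,2p+1]$. At most two fit there. Hence each section has exactly two, at seats $b_1\ge p+g$ and $b_2\ge2p+g$. For an easily computed constant $\Omega_0$, the total weight is
$$\Omega_0-U\sum_{\text{sections}}\big((b_1-p-g)+(b_2-2p-g)\big)+(\text{number of bonuses}).$$
This reaches $\Omega_0+M$ exactly when every summand vanishes and all $M$ bonuses are collected. A summand vanishes when $(g,b_1,b_2)$ is $(0,p,2p)$ or $(1,p+1,2p+1)$, and we read these as true and false. Thus $\mathrm{OPT}\ge\Omega_0+M$ if and only if the formula is satisfiable. ∎

Manurangsi et al. (2023) remark that their interval algorithm extends to weighted edges. By Theorem 5, this should be understood for weights that depend only on the spectator, as in the scheduling result that they invoke.

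### 3.2 Approximation scheme

We now come to our main result.

**Theorem 6.** *For every fixed $d$ and $s$, matching with separation $s$ on a $d$-dimensional grid with single-peaked weights admits a deterministic EPTAS. In particular, this holds when each spectator accepts an axis-parallel rectangle.*

We prove a more flexible statement, which we will reuse. Fix positive integers $d,q,\lambda$ and a finite nonempty set $V\subseteq\mathbb Z^d\setminus\{0\}$ of *directions*. A *cell instance* consists of spectators, seats, nonnegative weights, and a symmetric conflict relation on the seats. It also has a map $c$ from the seats onto a box $\Gamma\subseteq\mathbb Z^d$ of *cells*, and a *home* $h_a\in\Gamma$ for each spectator. Writing $\Delta(a,b)=\|c(b)-h_a\|_\infty$, we require:

- (C1) Distinct seats in the same cell conflict. Seats $b,b'$ with $\|c(b)-c(b')\|_\infty\ge q$ do not conflict.
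- (C2) For all $a$ and $b$, there is a direction $v\in V$ such that, for every integer $t$ with $\lambda\le t\le\Delta(a,b)/\lambda$, the point $c(b)+tv$ lies in $\Gamma$ and all its seats $b'$ satisfy $w_a(b')\ge w_a(b)$.

Here OPT refers to matchings with conflict-free seats.

**Theorem 7.** *For all $d,q,\lambda,V$ and $\varepsilon>0$, there is a constant $\Lambda$ such that, in a cell instance with at most $\sigma$ seats per cell, a conflict-free matching of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $(\sigma+1)^\Lambda n^{O(1)}$.*

*Proof of Theorem 6.* Let each seat be its own cell, with conflicts at distance at most $s$. Set $h_a=\pi_a$, $q=s+1$, $\lambda=1$, and $V=\{\pm e_1,\dots,\pm e_d\}$. For (C2), move from $b$ toward $\pi_a$ along a coordinate in which they differ most. Apply Theorem 7 with $\sigma=1$. ∎

The rest of this subsection proves Theorem 7.

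**Scales.** Let $T=\lceil4/\varepsilon\rceil$, $\delta=1/T$, and $R_0=0$. For $i=0,\dots,T-1$, define the parameters of scale $i$ by
$$L=Td(2R_i+q),\qquad \gamma=\frac{\delta}{2|V|q^dL},\qquad K=\frac{8\lambda L^d}{\delta\gamma^2},\qquad m=1+\frac2\gamma,$$
and set $R_{i+1}=\lambda(m+1)K$. Then $m$ and $K$ are integers, $L$ divides $K$, and $K\ge\max\{\lambda,L^d\}$. The algorithm tries every scale $i$ and every offset $o\in\{0,\dots,L-1\}^d$.

**Blocks and runs.** A *block* is a cube $o+Lz+\{0,\dots,L-1\}^d$ with $z\in\mathbb Z^d$. Its *core* is $o+Lz+\{0,\dots,L-q\}^d$. By (C1), seats in different cores never conflict.

For a block $Q$ meeting $\Gamma$, let $A_Q$ be the set of spectators whose home is in $Q$. Let $\mathcal S_Q$ be the family of conflict-free sets of seats in the core of $Q$. Each family has its own copy of the empty set. By (C1), we have $|\mathcal S_Q|\le(\sigma+1)^{L^d}$, and each member has at most $L^d$ seats.

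For each $v\in V$, partition $\mathbb Z^d$ into *lines* $z+\mathbb Zv$. Fix a base point $z$ on each line, and cut the line into *runs*
$$C_j=\{z+tv: jK\le t<(j+1)K\},\qquad j\in\mathbb Z.$$
Lines and runs are labeled by their direction, so each cell belongs to exactly $|V|$ runs. The union of the cores is invariant under translation by $Lv$. Therefore, if a line contains a core point, each of its runs contains at least $K/L$ core points.

A run $C$ is *usable* if it lies in $\Gamma$ and contains a core point. For such a run, let $w_a(C)$ be the minimum of $w_a$ over the seats in its cells.

**The linear program.** A spectator is assigned either to a specific seat in her home block or to a usable run. All variables are nonnegative:

- $y_S$, for $S\in\mathcal S_Q$, indicates that block $Q$ opens the seats in $S$;
- $x_{S,a,b}$, for $S\in\mathcal S_Q$, $a\in A_Q$, and $b\in S$, indicates that $S$ is opened and $a$ takes $b$;
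- $g_{S,b,C}$, for $b\in S$ and a usable run $C\ni c(b)$, indicates that $S$ is opened and $b$ is set aside for $C$;
- $f_{a,C}$ indicates that $a$ is assigned to the usable run $C$.

We maximize $\sum_{S,a,b} w_a(b)x_{S,a,b}+\sum_{a,C} w_a(C)f_{a,C}$ subject to
$$
\begin{aligned}
\textstyle\sum_{S\in\mathcal S_Q}y_S&=1&&\text{for all }Q,&&(1)\\
\textstyle\sum_b x_{S,a,b}&\le y_S&&\text{for all }S,a,&&(2)\\
\textstyle\sum_a x_{S,a,b}+\sum_C g_{S,b,C}&\le y_S&&\text{for all }S,b,&&(3)\\
\textstyle\sum_{S,b}x_{S,a,b}+\sum_C f_{a,C}&\le1&&\text{for all }a,&&(4)\\
\textstyle\sum_{S,b}g_{S,b,C}-\sum_a f_{a,C}&\ge\gamma K&&\text{for all usable }C.&&(5)
\end{aligned}
$$
We call the left side of (5) the *surplus* of $C$.

**Lemma 8.** *The program is always feasible. For some scale and offset, its value is at least $(1-3\delta)\mathrm{OPT}$.*

*Proof.* We first build a *reserve solution*. Designate one seat in each cell. In every block, choose a uniformly random residue in $\mathbb Z^d/q\mathbb Z^d$, and open the designated seats of the core cells with that residue. These seats are conflict-free by (C1). Let $y$ be the resulting distribution, and set $g_{S,b,C}=y_S/|V|$ and $x=f=0$. Constraints (1)–(4) hold, and each usable run has surplus at least
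$$\frac KL\cdot\frac1{q^d|V|}=\frac{2\gamma K}{\delta}.$$
In particular, the program is feasible.

Now take an optimal matching. Choose a scale $i$ for which its edges with $R_i<\Delta(a,b)\le R_{i+1}$ weigh at most $\delta\,\mathrm{OPT}$, and delete these edges. Call a remaining edge *near* if $\Delta(a,b)\le R_i$, and *far* otherwise.

Call a cell *deep* if all its coordinates within its block lie in $[R_i,L-q-R_i]$. For a uniformly random offset, a given cell fails to be deep with probability at most $d(2R_i+q)/L=\delta$. So for some offset, deleting the edges whose seats are not in deep cells leaves a matching $W$ of weight at least $(1-2\delta)\mathrm{OPT}$. All seats of $W$ are in cores. The seat of each near edge is in its spectator's home block.

In every block, set $y_S=1$ for the set $S$ of seats used by $W$. Set $x_{S,a,b}=1$ for each near edge. For each far edge $(a,b)$, choose a direction $v$ as in (C2), and *charge* the edge to the run $C$ of direction $v$ that contains $c(b)$. If $C$ is usable, set $g_{S,b,C}=1$. All other $x$, $y$, and $g$ variables are zero.

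We define $f$ separately on each line. Let $n_j$ be the number of edges charged to its run $C_j$. By (C1), $n_j\le K$. If $(a,b)$ is charged to $C_j$, then the runs $C_{j+2},\dots,C_{j+m}$ consist of points $c(b)+tv$ with
$$\lambda\le K<t<(m+1)K=R_{i+1}/\lambda<\Delta(a,b)/\lambda.$$
By (C2), each of these runs $C$ lies in $\Gamma$ and has $w_a(C)\ge w_a(b)$. It is usable because the line contains the core point $c(b)$. Call $\{j+2,\dots,j+m\}$ the *window* of the edge.

We claim that the far edges can be assigned fractionally to runs in their windows so that each $C_j$ receives at most $n_j+\gamma K$. To check Hall's condition, take any set of far edges on the line, and let $I$ be a maximal interval in the union of their windows. Then $|I|\ge m-1=2/\gamma$. An edge whose window lies in $I$ is charged to an index in $I$ or to one of the two indices just before $I$. The number of such edges is therefore at most
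$$2K+\sum_{j\in I}n_j\le\sum_{j\in I}(n_j+\gamma K).$$
Summing over the maximal intervals proves the claim. Let $f$ be this assignment.

We now have a solution of (1)–(4) whose value is at least the weight of $W$ and whose surpluses are at least $-\gamma K$. Take $1-\delta$ times this solution plus $\delta$ times the reserve solution. Every surplus is then at least $-\gamma K+2\gamma K=\gamma K$, and the value is at least $(1-\delta)(1-2\delta)\mathrm{OPT}$. ∎

**Lemma 9.** *From a feasible solution of value $\nu$, one can deterministically compute a conflict-free matching of weight at least $(1-\delta)\nu$, in time polynomial in the size of the program and the solution.*

*Proof.* Independently for each block $Q$, sample $S_Q\in\mathcal S_Q$ according to $y$. The set $P=\bigcup_QS_Q$ is conflict-free. For $S=S_Q$, $a\in A_Q$, $b\in S$, and usable $C\ni c(b)$, put
$$X_{a,b}=x_{S,a,b}/y_S,\qquad G_{b,C}=g_{S,b,C}/y_S.$$
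All other $X_{a,b}$ and $G_{b,C}$ are zero. Let $X_a=\sum_bX_{a,b}$, which is at most 1 by (2). Define
$$F_{a,C}=\frac{f_{a,C}}{1-\mathbb EX_a}\,(1-X_a).$$
If $\mathbb EX_a=1$, then $f_{a,C}=0$ by (4), and we read the fraction as zero. We have $\mathbb EF_{a,C}=f_{a,C}$. By (3) and (4), every outcome satisfies
$$X_a+\sum_CF_{a,C}\le1,\qquad \sum_aX_{a,b}+\sum_CG_{b,C}\le1.\tag{6}$$

Let $F_C=\sum_aF_{a,C}$, $G_C=\sum_bG_{b,C}$, and $Z_C=F_C-G_C-\mathbb E[F_C-G_C]$. By (5), if $F_C>G_C$, then $Z_C>\gamma K$.

Start with the fractional matching $X$. For every run with $0<F_C\le G_C$, add $F_{a,C}G_{b,C}/G_C$ to each pair $(a,b)$. This gives $a$ an additional $F_{a,C}$ and gives $b$ at most an additional $G_{b,C}$. By (6), the result is a fractional matching between $A$ and $P$. Its weight is at least
$$\Phi=\sum_{a,b}w_a(b)X_{a,b}+\sum_{a,C}w_a(C)F_{a,C}\left(1-\frac{Z_C^2}{\gamma^2K^2}\right),$$
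because runs with $F_C>G_C$ contribute nonpositive terms to $\Phi$.

We next bound $\mathbb E\Phi$. Fix $C$, and write $F_C=\sum_QF_{C,Q}$ and $G_C=\sum_QG_{C,Q}$, where
$$F_{C,Q}=\sum_{a\in A_Q}F_{a,C},\qquad G_{C,Q}=\sum_{b\in S_Q}G_{b,C}.$$
Both are nonnegative functions of $S_Q$ alone, and each varies within an interval of length at most $L^d$. For $G_{C,Q}$, this follows from $|S_Q|\le L^d$. The variable $F_{C,Q}$ equals a constant minus $\sum_{a\in A_Q}\theta_aX_a$ with coefficients $\theta_a\in[0,1]$, and $\sum_{a\in A_Q}X_a\le|S_Q|\le L^d$ by (6).

A variable $Y$ with values in $[u,u+L^d]$, where $u\ge0$, has $\operatorname{Var}Y\le\mathbb E(Y-u)^2\le L^d\,\mathbb EY$. Moreover, $\mathbb EF_C\le\mathbb EG_C\le K$, by (5) and because $P$ has at most one seat per cell. Thus $Z_C$ is a sum of independent mean-zero variables, one per block, each of absolute value at most $2L^d$. Their variances sum to at most
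$$2\sum_Q(\operatorname{Var}F_{C,Q}+\operatorname{Var}G_{C,Q})\le4L^dK.$$
Consequently, for every block $Q$ and every outcome of $S_Q$,
$$\mathbb E[Z_C^2\mid S_Q]\le4L^{2d}+4L^dK\le8L^dK\le\delta\gamma^2K^2.$$
Since $F_{a,C}$ depends only on the home block of $a$, conditioning on that block gives $\mathbb E[F_{a,C}Z_C^2]\le\delta\gamma^2K^2f_{a,C}$. Hence $\mathbb E\Phi\ge(1-\delta)\nu$.

Finally, $\Phi$ expands into polynomially many terms, each depending on at most three of the sets $S_Q$. Its conditional expectations can therefore be computed by enumeration. Fix the sets one at a time without decreasing the conditional expectation, and return a maximum-weight matching between $A$ and the resulting set $P$. Its weight is at least $\Phi\ge(1-\delta)\nu$. ∎

*Proof of Theorem 7.* Solve and round the program for every scale and offset, and return the best matching. By Lemmas 8 and 9, its weight is at least $(1-4\delta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. The number of programs and the values of $L$ depend only on $d,q,\lambda,V,\varepsilon$. Up to a factor depending on these parameters, each program has size $(\sigma+1)^{L^d}n^{O(1)}$. ∎

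### 3.3 Extension to other polygons

The polygons in Theorem 4 have sides of unboundedly many slopes. With a fixed finite set of rational slopes, the scheme still applies.

**Theorem 10.** *Fix $d$, $s$, and an integer matrix $H$ with $d$ columns. If each spectator $a$ accepts a set of the form $\{b\in B:Hb\le r_a\}$, then matching with separation $s$ admits a deterministic EPTAS.*

*Proof.* By adding redundant inequalities, we may assume that $H$ contains the rows of the identity matrix. Write $v\sqsubseteq u$ if $Hv$ is between $0$ and $Hu$. Following Graver (1975), let $V$ be the set of $\sqsubseteq$-minimal nonzero vectors in $\mathbb Z^d$. This set is finite by Dickson's lemma. If $v\sqsubseteq u$, then $u-v\sqsubseteq u$. So, by induction on $\|Hu\|_1$, every $u\in\mathbb Z^d$ can be written as $\sum_{v\in V}k_vv$ with integers $k_v\ge0$, where $v\sqsubseteq u$ whenever $k_v>0$. There is no cancellation in $\sum_v k_vHv$, so $tv\sqsubseteq u$ for $0\le t\le k_v$.

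Let each seat be its own cell. Set $q=s+1$ and $\lambda=\sum_{v\in V}\|v\|_\infty$. Discard the spectators who accept nothing, and let $h_a$ be any seat accepted by $a$. Given a seat $b$, decompose $u=h_a-b$ as above. If $u\ne0$, some $k_v$ is at least $\|u\|_\infty/\lambda$. For $0\le t\le k_v$, the vector $H(b+tv)$ is between $Hb$ and $Hh_a$. Hence $b+tv$ is a seat, and $a$ accepts it if she accepts $b$. This gives (C2), and Theorem 7 applies with $\sigma=1$. ∎

## 4 Arbitrary Separation

### 4.1 Hardness

The scheduling reduction for intervals on a path runs in polynomial time however large $s$ is. For rectangles, even an approximation scheme is impossible once $s$ is part of the input, unless P = NP.

**Theorem 11.** *Consider the $\ell_1$ or $\ell_\infty$ metric in two dimensions, with $s$ part of the input. For some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=|A|$ from $\mathrm{OPT}\le(1-\varepsilon)|A|$, even if each spectator accepts a horizontal or vertical segment.*

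*Proof.* Use the construction of Theorem 3 with $s=M$. The grid has size $O(Ns)\times O(s)$, which is polynomial. It can be covered by $O(N)$ sets of diameter at most $s$, each containing at most one blocker. Hence $|A|=O(M)$. In the YES case of Lemma 2, everyone can be matched. In the NO case, (∗) shows that at least $\zeta M/5$ spectators are unmatched. ∎

### 4.2 Approximation schemes

In the last proof, spectators distinguish between rows that are much closer together than $s$. We give two ways around this obstacle. Both group the seats into cubes of side $h$, using the map
$$c_h(b)=(\lceil b_1/h\rceil,\dots,\lceil b_d/h\rceil).$$
The first restricts the preferences.

**Theorem 12.** *With $s$ part of the input, matching with separation admits a deterministic PTAS for single-peaked weights on a path, and for Euclidean weights in every fixed dimension.*

*Proof.* Use the cells given by $c_h$ with $h=\lceil(s+1)/d\rceil$, and let the home of $a$ be $c_h(\pi_a)$. Set $q=d+1$, $\lambda=3d$, and $V=\{\pm e_1,\dots,\pm e_d\}$. Condition (C1) holds because $d(h-1)\le s<(q-1)h$.

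For (C2), let $U=\|\pi_a-b\|_\infty$, and let $v$ point from $b$ toward $\pi_a$ along a coordinate attaining $U$. Suppose that $\lambda\le t\le\Delta(a,b)/\lambda$. Then
$$U>(\Delta(a,b)-1)h\ge(t+1)h.$$
So $b+thv$ is a seat, and its cell is $c_h(b)+tv$. Any seat $b'$ in this cell is obtained from $b$ by advancing some distance $\tau$ in direction $v$, where $(3d-1)h<\tau<U$, and changing every other coordinate by less than $h$.

If $d=1$, then $b'$ is between $b$ and $\pi_a$. In general,
$$\|\pi_a-b'\|_2^2-\|\pi_a-b\|_2^2\le-2U\tau+\tau^2+(d-1)(2Uh+h^2)\le U\big(3(d-1)h-\tau\big)\le0.$$
Thus (C2) holds in both settings. The parameters $q,\lambda,V$ do not depend on $s$, so Theorem 7 with $\sigma\le n$ gives a PTAS. ∎

The second allows all single-peaked weights and slightly relaxes the separation.

**Theorem 13.** *Fix $d$ and $\varepsilon\in(0,1)$. Given single-peaked weights and any $s$, one can deterministically find a matching whose seats are pairwise more than $(1-\varepsilon)s$ apart and whose weight is at least $1-\varepsilon$ times the optimum for separation $s$. The running time is $n^{O(1)}$ times a function of $d$ and $\varepsilon$.*

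*Proof.* Let $h=\lfloor\varepsilon s/(2d)\rfloor+1$, so that each cube of $c_h$ has diameter at most $\varepsilon s/2$. Form a new instance whose seats are the cubes. The weight of a cube for $a$ is the maximum of $w_a$ on it. Two distinct cubes conflict if every seat of one is within distance $s$ of every seat of the other.

The new weights are single-peaked with peaks $c_h(\pi_a)$, because any cube between $c_h(b)$ and $c_h(\pi_a)$ contains a seat between $b$ and $\pi_a$. If two cubes have indices at least $q=\lceil2d/\varepsilon\rceil$ apart in some coordinate, their lowest corners are at least $qh>s$ apart, so they do not conflict. As in the proof of Theorem 6, we may therefore apply Theorem 7 with $\sigma=\lambda=1$.

An optimal matching of the original instance uses distinct, nonconflicting cubes, so the new optimum is at least OPT. Given a solution of the new instance, give each matched spectator her best seat in her cube. This preserves the weight, and any two chosen seats are more than $s-2(\varepsilon s/2)=(1-\varepsilon)s$ apart. ∎

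## 5 Future Directions

Our bound on the running time in Theorem 6 is triply exponential in $1/\varepsilon$, because each scale is a power of the previous one. Is time $2^{\mathrm{poly}(s/\varepsilon)}n^{O(1)}$ possible in the plane? A related question is how fast $s$ may grow with $n$ before approximation schemes cease to exist.

The reduction in Theorem 3 uses an unbounded number of rows, whereas the unweighted problem on one row is solvable in polynomial time. It would be interesting to settle the exact complexity for two rows. Finally, for rectangles with $s$ in the input, the best approximation ratio is a constant greater than 1 unless P = NP, and its value remains open.
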